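# A Sharp Tolerance Threshold for Exact Convergence of an Inexact Spectral Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strictly feasible convex quadratic semidefinite programs with constant trace. When eigenvalues are computed with a fixed tolerance $\delta$, existing bundle methods guarantee only an error of order $\delta$. We add two vectors to the spectral bundle and change the test for a serious step. For every such program there is a threshold $\delta_*>0$ such that the resulting method is guaranteed to approach the exact primal solution set if and only if $\delta<\delta_*$. No strict complementarity, uniqueness or nondegeneracy is needed. Below the threshold, primal accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ iterations, and a variant needs only finitely many eigenvalue computations. With the Ritz oracle assumed by Lin, primal and dual convergence are exact for every tolerance, and $O(\varepsilon^{-2+2\alpha})$ iterations suffice for some $\alpha>0$. The constants and $\alpha$ depend on the instance.

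## 1. Introduction

### 1.1. Overview

Consider the convex quadratic semidefinite program

$$\text{(P)}\qquad \min\ h(W):=\langle W,\mathcal Q(W)\rangle/2+\langle C,W\rangle\quad\text{s.t.}\quad \mathcal A(W)=b,\ \ W\succeq0$$

over the space $\mathcal S^n$ of symmetric matrices. Here $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. Throughout we keep the two assumptions of Lin [16]:

**(A1)** (P) has a positive definite feasible point.

**(A2)** $\mathcal A^*(\bar y)=I$ for some $\bar y\in\mathbb R^m$.

Every feasible matrix then has trace $a=b^T\bar y>0$, and the dual of (P) can be written as

$$\text{(Eigform)}\qquad \min_{X,y}\ f(X;y):=a\lambda_1(-C-\mathcal A^*(y)-\mathcal Q(X))+b^Ty+\langle X,\mathcal Q(X)\rangle/2 .$$

Lin extended the spectral bundle method of Helmberg and Rendl [12] to (Eigform), with eigenvalues computed to tolerances $\delta^k$. The main results of [16], Theorems 3.1–3.3, give exact convergence when $\delta^k\to0$. When $\delta^k\downarrow\delta>0$, they guarantee an error of at most $2\delta/(1-m_L)$, where $m_L\in(0,1/2)$ is the descent parameter. This guarantee needs three further assumptions on the iterates and metrics.

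For general convex functions, Kiwiel [13] obtains $\delta$-optimality from an oracle with error $\delta$; see [7] for a unified theory. Rates for spectral bundle methods are known for $\mathcal Q=0$ and exact eigenvectors. Ding and Grimmer [8] reach a dual error $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. They also prove linear convergence under strict complementarity, provided that the number of eigenvectors computed per iteration is at least the largest nullity of an optimal slack matrix. Liu, Huang, Xiao, Ge and Ye [17] obtain $O(\varepsilon^{-2})$ for averaged primal and dual errors. In the related augmented Lagrangian methods [19, 20], the eigenvalue accuracy has to improve with the target accuracy.

We show that it need not improve. Our method keeps an aggregate matrix and three vectors. One vector comes from the inexact eigenvalue solver. The other two are a rank-one component of the current primal matrix and its residual. They can be found, with high probability, by logarithmically many matrix–vector products. We prove the following.

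1. Suppose that the eigenvalue error is at most $\delta$. There is a threshold $\delta_*>0$, depending only on the data, such that the primal accumulation points of all runs are exact solutions if and only if $\delta<\delta_*$. For every $\delta$, the limiting primal and dual errors sum to at most $\delta$ (Theorem 3.2).
2. With the Ritz oracle of [16], both errors are zero for every tolerance. Thus $2\delta/(1-m_L)$ is replaced by $0$, without the three further assumptions (Theorem 3.2).
3. For $\delta<\delta_*$, primal accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ iterations. This improves to $O(\varepsilon^{-2+2\alpha})$, $\alpha>0$, if all solutions are nondegenerate or if the Ritz oracle is used. It improves to $O(\log(1/\varepsilon))$ if the solution is unique, nondegenerate and strictly complementary (Theorem 3.3).
4. For $\delta<\delta_*$, one can eventually freeze the stability center and stop computing eigenvalues, keeping exact primal convergence and the $O(\varepsilon^{-2})$ bound (Theorem 3.4).

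Some change to the algorithm of [16] is necessary. A bundle built only from the solver's vectors can have a positive error for every $\delta>0$ (Example 4.1).

Several ingredients are known. The rotation of a rank-one component in Proposition 3.2 is a form of Garber's pairwise step [9, 10]. He uses it, with extreme eigenvectors, to prove linear rates for smooth minimization over the spectrahedron. Enlarging a subspace by a residual is standard in eigenvalue solvers [14]. Our weight update follows the usual pattern of augmented Lagrangian methods [6]. Factorized steps [5] and Frank–Wolfe steps are combined in [15, 19], and optimality gaps of factorized points are bounded through eigenvalues in [4]. To our knowledge, exact convergence at a fixed tolerance, the sharp threshold, and rates in this setting are new.

Section 2 defines the threshold and proves that it is positive. Section 3 gives the algorithm and its analysis. Section 4 treats implementation and examples, and Section 5 concludes. The error bounds are proved in Appendix A.

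### 1.2. Basic notation and terminology

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and for the induced norms of $\mathcal A$ and $\mathcal Q$. The spectral norm is $\|\cdot\|_2$, eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$, and $d(x,T)$ is the distance from $x$ to $T$. After deleting redundant constraints, we may assume that $\mathcal A$ is onto. The optimal value of (P) is $p_*$ and its solution set is $\mathcal O_P$. Put

$$\Delta=\{W\succeq0\mid tr(W)=a\},\qquad \mathcal Y=\{y\in\mathbb R^m\mid \bar y^Ty=0\},\qquad r(W)=\mathcal A(W)-b .$$

By (A2), $\mathcal A$ maps the traceless matrices onto $\mathcal Y$, and $r(\Delta)\subseteq\mathcal Y$.

We use three classical facts.

**(F1)** A real polynomial takes finitely many values on the set where its gradient vanishes [3, Theorem 9.6.2].

**(F2)** For a real polynomial $\Lambda$ and a point $x_0$, there are $c,\theta>0$ such that $|\Lambda(x)-\Lambda(x_0)|\le c\|\nabla\Lambda(x)\|^{1+\theta}$ near $x_0$ [18].

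**(F3)** Let $\varphi,\chi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\chi$ vanishes wherever $\varphi$ does, then $|\chi|\le c|\varphi|^\theta$ for some $c,\theta>0$ [3, Corollary 2.6.7].

## 2. The Lagrange dual and the tolerance threshold

For $(W,y)\in\Delta\times\mathcal Y$, define the Lagrangian $\ell(W,y)=h(W)+y^Tr(W)$ and

$$Z=\mathcal Q(W)+C+\mathcal A^*(y),\qquad \mu=\langle Z,W\rangle/a,\qquad S=Z-\mu I,$$

$$G=-a\lambda_n(S),\qquad \rho=\|SW^{1/2}\| .$$

We omit the arguments $(W,y)$ when they are clear. Since $\langle S,W\rangle=0$, we have $G\ge0$, and $G=0$ implies $SW=0$.

**Proposition 2.1.** *The following hold on $\Delta\times\mathcal Y$.*

*(i) $f(W;y)=G-\ell(W,y)$, and $\ell(W',y)\ge\ell(W,y)-G$ for all $W'\in\Delta$.*

*(ii) There are constants $\beta>0$ and $H\ge 0$ such that $\beta\|y\|\le H+G-y^Tr(W)$.*

*(iii) The set $\mathcal Y_*=\{y\in\mathcal Y\mid \ell(\cdot,y)\ge p_*\text{ on }\Delta\}$ is nonempty, and $f_*:=\min f=-p_*$. Moreover, $r(W)=0$ and $G=0$ if and only if $(W,y)\in\mathcal O_P\times\mathcal Y_*$.*

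*Proof.* (i) The identity follows by expanding $G=\langle Z,W\rangle-a\lambda_n(Z)$. By convexity,
$$\ell(W',y)-\ell(W,y)\ge\langle Z,W'-W\rangle=\langle S,W'\rangle\ge-G .$$

(ii) By (A1), $r(\Delta)$ contains a ball of $\mathcal Y$ centered at $0$, of some radius $\beta>0$. Let $H=\max_\Delta h-\min_\Delta h$. For $y\ne0$, apply (i) to a $W'$ with $r(W')=-\beta y/\|y\|$.

(iii) Since $0$ is in the relative interior of $r(\Delta)$, the Lagrange multiplier theorem gives $\mathcal Y_*\ne\emptyset$. If $(W,y)\in\mathcal O_P\times\mathcal Y_*$, then $W$ minimizes $\ell(\cdot,y)$ on $\Delta$. Hence $G=0$ and $f(W;y)=-p_*$. Conversely, if $r(W)=0$ and $G=0$, then (i) gives $\ell(\cdot,y)\ge h(W)\ge p_*$ on $\Delta$, so $W\in\mathcal O_P$ and $y\in\mathcal Y_*$. Finally, for $W_*\in\mathcal O_P$, the inequality $a\lambda_1(\cdot)\ge\langle\cdot,W_*\rangle$ gives
$$f(X;y)\ge-p_*+\langle X-W_*,\mathcal Q(X-W_*)\rangle/2\ge-p_* .\qquad\square$$

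**Definition 2.1.** A pair $(W,y)\in\Delta\times\mathcal Y$ is *critical* if $r(W)=0$ and $SW=0$. A critical pair is *spurious* if $W\notin\mathcal O_P$. Let $\mathcal K(\delta)$ be the set of critical pairs with $G\le\delta$. The *tolerance threshold* is

$$\delta_*=\inf\{G(W,y)\mid (W,y)\text{ is spurious}\},\qquad \inf\emptyset=+\infty .$$

By Proposition 2.1, $\mathcal K(\delta)$ is compact and $\mathcal K(0)=\mathcal O_P\times\mathcal Y_*$. At a critical pair,

$$G=\big(h(W)-p_*\big)+\big(f(W;y)-f_*\big).\tag{2.1}$$

**Definition 2.2** (cf. [1])**.** A feasible $W$ is *nondegenerate* if $\mathcal A^*(d)W=0$ implies $d=0$. Problem (P) is *regular* if it has a unique solution $W_*$, this solution is nondegenerate, and $W_*+S(W_*,y_*)\succ0$ for some $y_*\in\mathcal Y_*$.

Critical pairs correspond to critical points of the polynomial
$$\Lambda(U,z)=h(UU^T)+z^Tr(UU^T),\qquad (U,z)\in\mathbb R^{n\times n}\times\mathbb R^m .$$
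Indeed, at $U=W^{1/2}$ and $z=y-\mu\bar y$,

$$\Lambda=\ell(W,y),\qquad \|\nabla\Lambda\|^2=4\rho^2+\|r(W)\|^2 .\tag{2.2}$$

**Theorem 2.1.** *There is $\sigma>0$ such that $h(W)>p_*+\sigma$ at every spurious pair, and $\delta_*\ge\sigma$. The set $\mathcal K(\delta)$ contains no spurious pair if and only if $\delta<\delta_*$. If $\delta<\delta_*$ and every solution of (P) is nondegenerate, then $\mathcal K(\delta)=\mathcal K(0)$ and $\mathcal Y_*$ is a single point.*

*Proof.* By (2.2) and (F1), $h$ takes finitely many values on critical pairs. This gives $\sigma$, and (2.1) gives $\delta_*\ge\sigma$. It also shows that the spurious pairs form a closed set. As each $\mathcal K(\delta)$ is compact, a finite $\delta_*$ is attained, which proves the second assertion.

For the last one, let $(W,y)\in\mathcal K(\delta)$ and $y_*\in\mathcal Y_*$. Then $W$ is optimal, so $(W,y_*)$ is critical too. Subtracting the two equations $SW=0$ gives $\mathcal A^*(y-y_*-t\bar y)W=0$ for a scalar $t$. By nondegeneracy, $y-y_*=t\bar y$. Since $y-y_*\perp\bar y$, we obtain $y=y_*$. □

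## 3. The algorithm and its convergence

### 3.1. The approximation of $f$

For $W\in\Delta$, let
$$f_W(X;y)=\langle-C-\mathcal A^*(y)-\mathcal Q(X),W\rangle+b^Ty+\langle X,\mathcal Q(X)\rangle/2,$$
so that $f=\max_{W\in\Delta}f_W$. As in [12, 16], the model of $f$ is the maximum over a compact convex set $\widehat{\mathcal W}^k\subseteq\Delta$. We stabilize only the variable $y$, so no metric for $X$ is needed.

Given a center $\hat y\in\mathcal Y$ and a weight $u>0$, the minimum of $f_W(X;y)+u\|y-\hat y\|^2/2$ over $(X;y)$ equals $-\psi(W)$, where

$$\psi(W)=\ell(W,\hat y)+\frac{\|r(W)\|^2}{2u}.$$

It is attained at $X=W$, $y=\hat y+r(W)/u$. The subproblem is therefore

$$W^k\in\arg\min\{\psi(W)\mid W\in\widehat{\mathcal W}^k\},\qquad y^k=\hat y+r(W^k)/u .\tag{3.1}$$

Note that $\nabla\psi(W^k)=Z(W^k,y^k)$. Hence $(W^k;y^k)$ is a proximal trial point for the model, and the model error there is $G(W^k,y^k)$.

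### 3.2. Updating $\widehat{\mathcal W}^k$

At a trial point, the eigenvalue routine **eigest** returns a unit vector $v$. We consider two alternative guarantees.

**(O1)** $a\,v^TSv\le a\lambda_n(S)+\delta$, for a fixed $\delta\in[0,\infty)$.

**(O2)** No eigenvalue of $S$ is closer to $v^TSv$ than $\lambda_n(S)$ is.

Condition (O1) says that $f$ is evaluated with error at most $\delta$. Condition (O2) is the Ritz condition (2.6) of [16], and it involves no tolerance. The oracle of [16] satisfies both.

A second routine, **probe**, returns a vector $w$ such that

$$ww^T\preceq W,\qquad \|Sw\|\ge\kappa\rho ,\tag{3.2}$$

where $\kappa\in(0,1]$ is fixed and may be arbitrarily small. If $W=UU^T$ with $U$ square, some column of $U$ satisfies (3.2) with $\kappa=n^{-1/2}$. Section 4 gives a cheaper randomized choice. We assume (3.2) throughout this section.

Let the columns of $P_k$ be an orthonormal basis of $\operatorname{span}\{v^k,w^k,S^kw^k\}$. We take

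$$\widehat{\mathcal W}^{k+1}=\Delta\cap\left\{P_kVP_k^T+\xi\big(W^k-w^k(w^k)^T\big)\ \middle|\ V\succeq0,\ \xi\ge0\right\}.\tag{3.3}$$

This is a Helmberg–Rendl model with at most three columns and one aggregate. It contains $W^k$, and (3.1) has at most seven scalar unknowns.

### 3.3. The inexact spectral bundle algorithm

**Algorithm 3.1.** Input: $W^0\in\Delta$, $\hat y_0\in\mathcal Y$, $u_0>0$, $\nu_0>0$, $\varepsilon\ge0$.

1. **(Initialization)** Set $k=1$, $\widehat{\mathcal W}^1=\{W^0\}$ and $(\hat y,u,\nu)=(\hat y_0,u_0,\nu_0)$.
2. **(Trial point)** Compute $(W^k,y^k)$ from (3.1). Set $r^k=r(W^k)$, $S^k=S(W^k,y^k)$ and $\omega^k=\max\{\nu,\|r^k\|\}$.
3. **(Evaluation)** Obtain $v^k$ from **eigest** and $w^k$ from **probe**. Set $s^k=-a(v^k)^TS^kv^k$.
4. **(Serious step)** If
$$\max\{s^k,\|S^kw^k\|\}\le\omega^k,\tag{3.4}$$
do the following in order: stop if $\omega^k\le\varepsilon$; set $\hat y=y^k$; halve $u$ if $\|r^k\|>\nu$; set $\nu=\omega^k/2$.
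5. **(Null step)** If (3.4) fails, leave $\hat y,u,\nu$ unchanged.
6. **(Model update)** Form (3.3), increase $k$ by one and return to step 2.

The algorithm does not use $\delta$, $\delta_*$ or $\kappa$.

A *cycle* is a run of null steps together with the serious step that ends it. Cycle $j=0,1,\dots$ has parameters $(\hat y_j,u_j,\nu_j)$ and objective $\psi_j$. We write $W_j,y_j,r_j,\omega_j,G_j,\rho_j$ for the values at its serious step. Thus $\hat y_{j+1}=y_j$ and $\nu_{j+1}=\omega_j/2$. By induction, every $\omega^k$ is at most $\bar\omega=\max\{\nu_0,\max_\Delta\|r\|\}$.

### 3.4. Convergence analysis

From now on **eigest** satisfies either (O1) at all iterations or (O2) at all iterations. **Under (O2) we put $\delta=0$ in all formulas**, whatever the actual eigenvalue error is.

**Proposition 3.1.** *Let $c_0=2+\sqrt a/\kappa$ and $R=\max\{\|\hat y_0\|,(H+\delta+c_0\bar\omega)/\beta\}$. At every serious step,*

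$$\|r_j\|\le\omega_j,\qquad\rho_j\le\omega_j/\kappa,\qquad G_j\le\delta+c_0\omega_j,\qquad\|y_j\|\le R .$$

*Proof.* The first two bounds follow from step 2, (3.2) and (3.4). Under (O1) we have $G\le\delta+s$, which gives the third.

Under (O2), let $\lambda$ be an eigenvalue of $S$ of least modulus. Then $\rho^2=\langle S^2,W\rangle\ge a\lambda^2$. With $\vartheta=v^TSv=-s/a$, condition (O2) gives
$$\vartheta-\lambda_n(S)\le|\lambda-\vartheta|\le|\lambda|+|\vartheta| .$$
Hence $G\le\sqrt a\,\rho+2\max\{s,0\}\le c_0\omega_j$.

Finally, if $\|y_j\|>\|\hat y_j\|$, then $y_j^Tr_j=u_jy_j^T(y_j-\hat y_j)>0$. Proposition 2.1(ii) then gives $\beta\|y_j\|\le H+G_j$. The last bound follows by induction. □

The next estimate does not depend on the accuracy of **eigest**.

**Proposition 3.2.** *There is $\eta>0$ such that every null step with $\|\hat y\|\le R$, $u\le u_0$ and $\omega^k\le\bar\omega$ satisfies*

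$$\psi(W^{k+1})\le\psi(W^k)-\eta u(\omega^k)^2 .$$

*Proof.* Drop the index $k$. Put
$$L=u_0\|\mathcal Q\|+\|\mathcal A\|^2,\qquad M=2u_0\max_{W\in\Delta}\|\mathcal Q(W)+C\|+2\|\mathcal A\|(u_0R+\bar\omega).$$
Then $\|S\|_2\le2\|Z\|\le M/u$, and for $W'\in\Delta$,

$$\psi(W')-\psi(W)\le\langle S,W'\rangle+\frac L{2u}\|W'-W\|^2 .\tag{3.5}$$

Define
$$4\eta=\min\Big\{\frac1{u_0\bar\omega},\frac{\sqrt a}{4u_0\bar\omega},\frac1M,\frac1{2La^2},\frac1{50La}\Big\},\qquad \tau=4\eta u\omega\le\min\{1,\sqrt a/4\}.$$
It suffices to find $W'$ in the set (3.3) with $\psi(W')-\psi(W)\le-\tau\omega/4$.

*Case 1: $s>\omega$.* Take $W'=(1-\tau)W+\tau a\,vv^T$. By (3.5),
$$\psi(W')-\psi(W)\le-\tau\omega+La^2\tau^2/u\le-\tau\omega/2 .$$

*Case 2: $\|Sw\|>\omega$.* Let $g=Sw/\|Sw\|$ and
$$\widetilde W=W-ww^T+(w-\tau g)(w-\tau g)^T\succeq0 .$$
Then
$$\langle S,\widetilde W\rangle=-2\tau\|Sw\|+\tau^2g^TSg\le-2\tau\omega+\tau^2M/u\le-\tau\omega .$$
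Since $\|w\|\le\sqrt a$, both $\|\widetilde W-W\|$ and $|tr(\widetilde W)-a|$ are at most $2\tau\sqrt a+\tau^2\le\frac94\tau\sqrt a<a$. So $W'=a\widetilde W/tr(\widetilde W)$ is well defined and lies in (3.3). It satisfies $\langle S,W'\rangle\le-\tau\omega/2$ and $\|W'-\widetilde W\|\le|tr(\widetilde W)-a|$. Thus $\|W'-W\|^2\le25a\tau^2$, and (3.5) gives
$$\psi(W')-\psi(W)\le-\tau\omega/2+25La\tau^2/(2u)\le-\tau\omega/4 .\qquad\square$$

We can now identify exactly the possible limits of the method.

**Theorem 3.1.** *Let $\varepsilon=0$. Algorithm 3.1 takes infinitely many serious steps, and $\omega_j\to0$. The sequence $\{(W_j,y_j)\}$ is bounded and its accumulation points lie in $\mathcal K(\delta)$. Conversely, under (O1), every pair in $\mathcal K(\delta)$ is the limit of some run.*

*Proof.* Each null step of cycle $j$ lowers $\psi_j$ by at least $\eta u_j\nu_j^2$. Since $\psi_j$ is bounded below on $\Delta$, every cycle is finite.

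If $u$ is halved only finitely often, then eventually $\omega_j=\nu_j=\omega_{j-1}/2$. Otherwise $u_j\to0$. Since $\|r_j\|=u_j\|y_j-\hat y_j\|\le2Ru_j$, we have $\omega_j\le\max\{\omega_{j-1}/2,2Ru_j\}$. In both cases $\omega_j\to0$. Proposition 3.1 and continuity give the assertion on accumulation points.

Conversely, let $(W,y)\in\mathcal K(\delta)$ and start from $W^0=W$, $\hat y_0=y$. Any unit vector $v$ in the range of $W$ has $Sv=0$, so it satisfies (O1) because $G\le\delta$. Also $w$ lies in the range of $W$, so $Sw=0$. Thus (3.4) holds and the center remains $y$. Every $W'$ in the next model has $\langle S,W'\rangle=0$, so $W$ solves (3.1) again. This gives a constant run. □

**Theorem 3.2.** *Assume (A1), (A2) and (3.2), and run Algorithm 3.1 with $\varepsilon=0$.*

*(i) Under (O1), all accumulation points of $\{W_j\}$ solve (P) in every run if and only if $\delta<\delta_*$. Here $\delta_*>0$.*

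*(ii) Under (O1), for any $\delta$, every accumulation point $(W,y)$ has $W$ feasible and*
$$\big(h(W)-p_*\big)+\big(f(W;y)-f_*\big)\le\delta .$$

*(iii) Suppose that (O2) holds, or that (O1) holds with $\delta<\delta_*$ and all solutions of (P) are nondegenerate. Then at every accumulation point, $W$ solves (P) and $(W;y)$ solves (Eigform).*

*Proof.* Combine Theorems 2.1 and 3.1 with (2.1). In both cases of (iii), $\mathcal K(\delta)=\mathcal K(0)$. □

### 3.5. Error bounds and complexity

The rates rest on the following bounds, proved in Appendix A.

**Proposition 3.3.** *(i) If a compact set $T\subset\Delta\times\mathcal Y$ contains no spurious pair, there are $c,\theta>0$ such that $|\ell-p_*|\le c(\|r\|+\rho)^{1+\theta}$ on $T$.*

*(ii) Let $\delta<\delta_*$ and $E=\|r\|+\rho+\max\{G-\delta,0\}$. There are $c>0$ and $\alpha\in[0,1]$ such that*

$$|\ell(W,y)-p_*|\le cE^{1+\alpha},\qquad d(y,\mathcal Y_*)\le cE^\alpha$$

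*for all $(W,y)\in\Delta\times\mathcal Y$ with $\|y\|\le R$. One may always take $\alpha=0$, with $E^0=1$. One may take some $\alpha\in(0,1)$ if $\mathcal K(\delta)=\mathcal K(0)$, and $\alpha=1$ if (P) is regular.*

Constants below may depend on the data, on $\delta$ and $\kappa$, and on the initial values. They do not depend on $\varepsilon$ or on the vectors returned by the two routines.

**Theorem 3.3.** *Assume (A1), (A2) and (3.2). Suppose that (O2) holds, or that (O1) holds with $\delta<\delta_*$. For $0<\varepsilon\le\nu_0$, Algorithm 3.1 stops at a pair $(W,y)\in\Delta\times\mathcal Y$ with*

$$\|\mathcal A(W)-b\|\le\varepsilon,\qquad|h(W)-p_*|=O(\varepsilon).$$

*Under (O2), also $f(W;y)-f_*=O(\varepsilon)$. All trial points are uniformly bounded. As $\varepsilon\to0$, the total number of null and serious steps is*

*(i) $O(\varepsilon^{-2})$ in all cases;*

*(ii) $O(\varepsilon^{-2+2\alpha})$ for some $\alpha\in(0,1)$, if (O2) holds or all solutions of (P) are nondegenerate;*

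*(iii) $O(\log(1/\varepsilon))$ if (P) is regular.*

*In cases (ii) and (iii), the run with $\varepsilon=0$ has $y_j\to y_*$ for some $y_*\in\mathcal Y_*$.*

*Proof.* Take $\alpha$ from Proposition 3.3(ii), according to the case. By Proposition 3.1, $E(W_j,y_j)=O(\omega_j)$. So for some $c>0$,

$$|\ell(W_j,y_j)-p_*|\le c\,\omega_j^{1+\alpha},\qquad d(y_j,\mathcal Y_*)\le c\,\omega_j^\alpha .\tag{3.6}$$

The accuracy claims follow from (3.6), Proposition 3.1 and the identities $h=\ell-y^Tr$ and $f-f_*=G-(\ell-p_*)$.

Put $d_j=2c\nu_j^\alpha$. Then $d(\hat y_j,\mathcal Y_*)\le d_j$ for $j\ge1$. Enlarge $c$ so that this also holds for $j=0$, and so that $\psi_0(W^0)\le p_*+16c\nu_0^{1+\alpha}$. Comparing $\hat y_j$ with its nearest point in $\mathcal Y_*$ gives, for all $W\in\Delta$,

$$\psi_j(W)-p_*\ge\frac{\|r(W)\|^2}{2u_j}-d_j\|r(W)\|\ge-\frac{u_jd_j^2}2 .\tag{3.7}$$

*Step 1: a lower bound on the weights.* We have $\psi_j(W_j)=\ell(W_j,y_j)-\|r_j\|^2/(2u_j)$. Together with (3.6) and (3.7), this yields

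$$\|r_j\|^2/u_j\le c\,\omega_j^{1+\alpha}+d_j\|r_j\|\le3c\,\omega_j^{1+\alpha}.\tag{3.8}$$

If the weight is halved after cycle $j$, then $\omega_j=\|r_j\|$, and (3.8) gives $u_{j+1}\ge\omega_j^{1-\alpha}/(6c)\ge\nu_{j+1}^{1-\alpha}/(6c)$. Otherwise $u_{j+1}=u_j$ and $\nu_{j+1}=\nu_j/2$. By induction,

$$u_j\ge c_1\nu_j^{1-\alpha},\qquad c_1=\min\{1/(6c),\,u_0\nu_0^{\alpha-1}\}.\tag{3.9}$$

*Step 2: the length of a cycle.* By (3.6), (3.8) and $u_{j+1}\ge u_j/2$,
$$\psi_{j+1}(W_j)=\ell(W_j,y_j)+\frac{\|r_j\|^2}{2u_{j+1}}\le p_*+4c\,\omega_j^{1+\alpha}\le p_*+16c\,\nu_{j+1}^{1+\alpha}.$$
Each model contains the preceding iterate. Hence every iteration $k$ of cycle $j$ satisfies

$$\psi_j(W^k)\le p_*+16c\,\nu_j^{1+\alpha}.\tag{3.10}$$

Within this cycle, put $x_k=(p_*-\psi_j(W^k))/d_j$ and $t=\eta u_j/d_j$. By (3.7) and (3.10),
$$-8\nu_j\le x_k\le\min\{\|r^k\|,\ u_jd_j/2\}.$$
In particular, $\omega^k\ge\max\{\nu_j,x_k\}$. At a null step, Proposition 3.2 therefore gives
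$$x_{k+1}\ge x_k+t\max\{\nu_j,x_k\}^2 .$$
At most $1+9/(t\nu_j)$ null steps have $x_k\le\nu_j$. At a null step with $x_k>\nu_j$,
$$\frac1{x_k}-\frac1{x_{k+1}}\ge\frac t{1+tx_k}\ge\frac t{1+\eta u_0^2/2},$$
so there are at most $(1+\eta u_0^2/2)/(t\nu_j)$ such steps. Since $\nu_j\le\bar\omega$ and $u_j\le u_0$, cycle $j$ has $O(\nu_j^{\alpha-1}/u_j)$ iterations.

*Step 3: summation.* Every executed cycle has $\nu_j>\varepsilon/2$, and so $u_j\ge c_1(\varepsilon/2)^{1-\alpha}$. Among cycles with the same weight, $\nu_j$ is halved from each to the next.

If $\alpha<1$, the cycles with weight $u$ thus take $O(\varepsilon^{\alpha-1}/u)$ iterations in total. Summing over the weights $u_0,u_0/2,\dots$ gives $O(\varepsilon^{2\alpha-2})$. If $\alpha=1$, there are $O(1)$ weights, each used in $O(\log(1/\varepsilon))$ cycles of bounded length.

*Step 4: the dual iterates.* For an iteration $k$ of cycle $j$, let $q=\|y^k-\hat y_j\|=\|r^k\|/u_j$. By (3.7), (3.9) and (3.10),
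$$q^2/2-d_jq\le16c\,\nu_j^{2\alpha}/c_1 .$$
So $q=O(\nu_j^\alpha)$, and all trial points are bounded.

In case (ii), which includes case (iii), we have $0<\alpha<1$. The values $\nu_j$ belonging to a weight $u$ decrease geometrically and are at most $(u/c_1)^{1/(1-\alpha)}$. Summing over the weights gives $\sum_j\nu_j^\alpha<\infty$. Hence $\sum_j\|y_j-y_{j-1}\|<\infty$, and the limit lies in $\mathcal Y_*$ by (3.6). □

**Remark 3.1.** The convergence and complexity proofs allow any compact convex model in $\Delta$ that contains (3.3), so further past vectors may be kept. They can also be started at any serious step. Hence the conclusions for $\delta<\delta_*$ hold for variable tolerances with $\limsup\delta^k<\delta_*$, with constants that depend also on the initial part of the run. When $\delta_*$ is unknown, it suffices to let $\delta^k\to0$ arbitrarily slowly.

### 3.6. Switching off the eigenvalue solver

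Consider the following continuation after a serious step $J$. Freeze $\hat y=y_J$ and reset $u=\nu=\omega_J$. Stop calling **eigest**, so that $s^k=0$ and $v^k$ is omitted from the bundle. Whenever (3.4) holds, halve both $u$ and $\nu$ in place of step 4.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, there is $\omega_\circ>0$ with the following property. If $\omega_J\le\omega_\circ$, the continuation passes (3.4) infinitely often. The pass with weight $u$ occurs within $O(u^{-2})$ iterations of the switch, and its iterate satisfies $\|r(W)\|+|h(W)-p_*|=O(u)$.*

*Proof.* Take $\omega_\circ\le u_0$. Use (3.6) with $\alpha=0$, and put $K=c+1$ and $N=2c+\sqrt{2K}$. Initially $\psi(W_J)\le p_*+Ku$. We show that this bound is restored after each halving.

Suppose that it holds when the weight becomes $u$. As in (3.7),
$$Ku\ge\psi(W^k)-p_*\ge\frac{\|r^k\|^2}{2u}-c\|r^k\|\ge-\frac{uc^2}2 .$$
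Thus $\|r^k\|\le Nu$. Each null step lowers $\psi$ by at least $\eta u^3$, so (3.4) is passed within $O(u^{-2})$ iterations. At that iterate,
$$\|y\|\le R+N,\qquad \ell(W,y)\le p_*+(K+N^2/2)u,\qquad\|r\|+\rho\le(1+1/\kappa)Nu .$$

If $\omega_\circ$ is small, $(W,y)$ lies in the fixed compact set $T=\{\|y\|\le R+N,\ \ell\le p_*+\sigma\}$. This set contains no spurious pair, by Theorem 2.1. Proposition 3.3(i) gives $|\ell(W,y)-p_*|=O(u^{1+\theta})$, which is at most $Ku/2$ after a further reduction of $\omega_\circ$.

Once $u$ is halved, the new value of $\psi$ at $W$ is exactly $\ell(W,y)$. This closes the induction. The objective estimate follows from $h=\ell-y^Tr$, and the iteration counts sum geometrically. □

Since $\omega_j\to0$, every sufficiently late switch works. We do not give a computable test for $\omega_J\le\omega_\circ$.

## 4. Implementation and examples

The probe needs no eigenvalue computation.

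**Proposition 4.1.** *Let $\pi_0\in(0,1)$. At iteration $k$, write $W^k=UU^T$ with $U$ square, and draw $\lceil5\ln(k(k+1)/\pi_0)\rceil$ independent uniform vectors $\zeta\in\{\pm n^{-1/2}\}^n$. Let $w^k$ be the vector $U\zeta$ with the largest $\|S^kU\zeta\|$. With probability at least $1-\pi_0$, (3.2) holds at all iterations with $\kappa=1/(2\sqrt n)$.*

*Proof.* Since $\|\zeta\|=1$, we have $U\zeta\zeta^TU^T\preceq W^k$. Condition on the past, and put $B=U^T(S^k)^2U$ and $Y=n\zeta^TB\zeta$. Then $\mathbb EY=tr(B)=\rho^2$ and $\mathbb EY^2\le tr(B)^2+2\|B\|^2\le3\rho^4$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\rho^2/4)\ge3/16$. As $13/16<e^{-1/5}$, iteration $k$ fails with probability at most $\pi_0/(k(k+1))$. Sum over $k$. □

The aggregate $W^k-ww^T$ has the factor $U-w\zeta^T$. Passing to $W^{k+1}$ rescales this factor and appends at most three columns. A triangular factor can therefore be maintained by Givens rotations in $O(n^2)$ operations per iteration [11, Section 6.5]. Its storage is of the same order as that of the matrix variable in [16].

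In the setting of Theorem 3.3, the matrices passed to **eigest** stay bounded. A fixed $\delta>0$ in (O1) thus requires only a fixed relative accuracy from the eigenvalue solver.

**Example 4.1 (the solver's vectors alone do not suffice).** Let $n=2$, $\mathcal Q=0$ and $C=Diag(0,1)$, with the single constraint $tr(W)=1$. Given $\delta>0$, put $t=\min\{\delta^2,1/2\}$ and $v=(\sqrt{1-t},\sqrt t)^T$. At every trial point, $v$ satisfies (O1) and (O2), and its eigenvector residual is $\sqrt{t(1-t)}\le\delta$. So the oracle of [16] may always return $v$. A model built only from these vectors is $\{vv^T\}$, and the primal error stays at $t>0$. With the same oracle, Algorithm 3.1 converges to the solution, by Theorem 3.2(iii).

**Example 4.2 (degeneracy can leave a dual error under (O1)).** Let $n=3$, $\mathcal Q=0$ and $C=Diag(0,1,1)$, with constraints $tr(W)=1$ and $W_{22}-W_{33}=0$. At $W=e_1e_1^T$ and $y=(0,1+\delta)^T$, we have $S=Diag(0,2+\delta,-\delta)$. This pair lies in $\mathcal K(\delta)$, so it is the limit of a run. Here $W$ is optimal and the dual error is exactly $\delta$. Hence Theorem 3.2(ii) is tight, and nondegeneracy cannot simply be dropped from the (O1) case of Theorem 3.2(iii).

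**Example 4.3 (nearest correlation matrices).** Let the constraints be $W_{ii}=1$, and suppose that $\langle D,\mathcal Q(D)\rangle\ge q\|D\|^2$ for all $D$, with $q>0$. Every feasible $W$ is nondegenerate, since the diagonal of $Diag(d)W$ is $d$. So Theorems 3.2(iii) and 3.3(ii) apply whenever $\delta<\delta_*$.

Under strict complementarity the threshold has an explicit bound. Let $S_*=S(W_*,y_*)$ and $\gamma=\lambda_n(W_*+S_*)>0$. Then

$$\delta_*\ge\frac{q\gamma^2}{2K^2},\qquad K=1+\|S_*\|_2+3\|\mathcal Q\|\,\|W_*\|_2 .$$

*Proof.* Let $(W,y)$ be spurious and $D=W-W_*$. The matrix $S$ has an eigenvector with a negative eigenvalue, and $W$ annihilates it because $WS=0$. So $\lambda_n(W+S)<0$, and $\|D\|+\|S-S_*\|_2>\gamma$.

Write $S-S_*=\mathcal Q(D)+Diag(d)$. The diagonal of $SW=0$ gives $d_i=-(S_*D+\mathcal Q(D)W)_{ii}$. Note that $\|W_*\|_2\ge\max\{1,\gamma\}$. If $\|D\|\le\gamma$, then $\|W\|_2\le2\|W_*\|_2$, and it follows that $\|D\|+\|S-S_*\|_2\le K\|D\|$. Thus $\|D\|\ge\gamma/K$, which also holds if $\|D\|>\gamma$. By (2.1), $G\ge h(W)-p_*\ge q\|D\|^2/2$. □

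## 5. Conclusion

Under (A1) and (A2), two additional bundle vectors confine the limits of an inexact spectral bundle method to critical pairs. The objective takes only finitely many values there, so an eigenvalue error below the positive threshold $\delta_*$ causes no limiting primal error. With the Ritz oracle of [16], no tolerance causes a limiting primal or dual error.

The constants depend on the instance, including its dimension, and $\delta_*$ and $\alpha$ are not explicit in general. We assume that the small subproblems are solved exactly, and we report no numerical experiments. Dimension-free constants and a computable switching rule for Theorem 3.4 remain open.

## Appendix A. Proof of Proposition 3.3

*Proof of (i).* At a critical pair of $T$ we have $\ell=p_*$. The map $(W,y)\mapsto(W^{1/2},y-\mu\bar y)$ is continuous, so (2.2) and (F2) give the inequality near that pair. Near any other point of $T$, the quantity $\|r\|+\rho$ is bounded away from zero, and the inequality holds with a large constant. Take a finite subcover and the smallest exponent, using that $\|r\|+\rho$ is bounded on $T$. □

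*Proof of (ii).* Let $B=\{(W,y)\in\Delta\times\mathcal Y\mid\|y\|\le R\}$ and fix $\delta'\in(\delta,\delta_*)$. Part (i) applies to $B\cap\{G\le\delta'\}$. On the rest of $B$ we have $E\ge\delta'-\delta$. Hence the first inequality holds for every $\alpha\in[0,\theta]$. The second is immediate for $\alpha=0$.

The zero set of $E$ in $B$ is $B\cap\mathcal K(\delta)$. If $\mathcal K(\delta)=\mathcal K(0)$, then $d(y,\mathcal Y_*)$ vanishes on this set. Both functions are continuous and semialgebraic, so (F3) gives the second inequality for all small $\alpha>0$.

Now let (P) be regular. By Theorem 2.1, $E$ vanishes only at $(W_*,y_*)$. By compactness, it suffices to prove both inequalities with $\alpha=1$ near this pair. We adapt the nonsingularity argument of [2]. Put $z=y-\mu\bar y$, let $z_*$ and $S_*$ be the values at $(W_*,y_*)$, and define the polynomial map

$$F(W,z)=\big(r(W),\ (\mathcal Q(W)+C+\mathcal A^*(z))W\big)$$

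on $\mathcal S^n\times\mathbb R^m$. We claim that its derivative at $(W_*,z_*)$ is injective. Suppose that

$$\mathcal A(D)=0,\qquad S_*D+JW_*=0,\qquad\text{where } J=\mathcal Q(D)+\mathcal A^*(d).$$

Choose an orthonormal basis in which $W_*=Diag(\Sigma,0)$ and $S_*=Diag(0,\Gamma)$ with $\Sigma,\Gamma\succ0$. The second block may be empty. The equation $S_*D+JW_*=0$ gives
$$J_{11}=0,\qquad D_{22}=0,\qquad J_{21}=-\Gamma D_{21}\Sigma^{-1}.$$
Therefore
$$0\le\langle D,\mathcal Q(D)\rangle=\langle D,J\rangle=-2\|\Gamma^{1/2}D_{21}\Sigma^{-1/2}\|^2 ,$$
so $D_{21}=0$ and $\mathcal Q(D)=0$. For small $|t|$, the matrix $W_*+tD$ is then feasible, with objective value $p_*+t\langle S_*,D\rangle=p_*$. Uniqueness gives $D=0$. Hence $\mathcal A^*(d)W_*=0$, and nondegeneracy gives $d=0$. This proves the claim.

Since $F(W_*,z_*)=0$ and $\|SW\|\le\sqrt a\,\rho$, near $(W_*,y_*)$ we obtain
$$\|W-W_*\|+\|z-z_*\|=O(\|F(W,z)\|)=O(E).$$
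As $y$ is the orthogonal projection of $z$ onto $\mathcal Y$, this gives $\|y-y_*\|=O(E)$, which is the second inequality. It also gives $\|S-S_*\|=O(E)$.

For the first inequality, write
$$\ell(W,y)-p_*=\langle S_*,W\rangle+\tfrac12\langle W-W_*,\mathcal Q(W-W_*)\rangle+(y-y_*)^Tr(W).$$
The last two terms are $O(E^2)$. With $\gamma=\lambda_n(W_*+S_*)>0$ we have $\gamma S_*\preceq S_*^2$, and so
$$0\le\gamma\langle S_*,W\rangle\le\|S_*W^{1/2}\|^2\le\big(\rho+\sqrt a\,\|S-S_*\|\big)^2=O(E^2).\qquad\square$$
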